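# Restless Bandits: Short Proofs of the Lagrangian Formula and of the Indexability Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give elementary proofs of the two general results of Whittle (1988). Rewards are assumed bounded and, in the undiscounted case, the optimality equation is assumed to have a bounded solution for each subsidy. The Lagrangian formula for the best average reward at a prescribed mean activity is deduced from the intermediate value theorem. The resting set of a project which is static when passive is shown to grow with the subsidy, by one argument for both the discounted and undiscounted cases. It eventually fills the state space, except when there is no discounting and the passive reward is non-constant; in that case the original statement needs correction. That other projects may fail to be indexable is shown by a deterministic three-state example which can be checked by inspection.

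RESTLESS BANDITS; INDEXABILITY; GITTINS INDEX; LAGRANGIAN RELAXATION

## 1. Introduction

Suppose that $m$ out of $n$ projects are to be operated at a time, and that a project may change state whether it is operated or rested. Whittle (1988) proposed that one should require the constraint only on average, and enforce it by paying a subsidy for rest. The projects can then be studied one by one, and the subsidy at which rest becomes worthwhile serves as an index of priority.

His general theory stands on two results. The first (his Proposition 1, with the bound of his Proposition 5) evaluates the relaxed problem. The second (his Proposition 4) is the dichotomy that the index is well defined for the projects of Gittins and Jones (1974), which are static when rested, but need not be so for others. We shall prove both from first principles. We do not treat his index calculations for special projects, nor his conjecture on asymptotic optimality, which Weber and Weiss (1990) showed to be false in general. Niño-Mora (2023) surveys the later literature.

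Whittle obtains the first result by differentiating with respect to the subsidy. For finite projects, however, the function concerned is piecewise linear, and the point of interest is usually a corner. The complete proofs known to us either analyse the optimal policies near a critical multiplier (Beutler and Ross (1985), Sennott (1993)), or characterise the attainable occupation measures and then invoke duality (Altman (1999), Yu, Baek and Lee (2026)). Under their hypotheses these methods also give information about stationary policies, which we do not seek. For the formula itself much less is needed. Our proof uses no duality or separation theorem, no optimal multiplier and no equilibrium distribution, and it is the same for every state space. It borrows two devices: randomisation between two subsidy policies, from Beutler and Ross, and time-sharing over long blocks, as in Altman and Shwartz (1993).

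For the positive half of the dichotomy we use the familiar retirement argument of the discounted theory (see Whittle (1980), Gittins, Glazebrook and Weber (2011)). Our only change is to express it in terms of reward rates. It then covers the undiscounted case without a passage to the limit, and exposes the exception noted in the abstract.

The greatest saving comes in the negative half. Whittle's counterexample uses first-return times through an unspecified set of auxiliary states, and a graphical comparison of four average rewards. Niño-Mora (2007) and Gast, Gaujal and Khun (2023) give three-state examples which are verified numerically. Closest in spirit to ours is the 'slow-and-steady' project of Zhang and Frazier (2022), which likewise sets a steady reward against a larger but briefer one. That project is discounted, and has more states, some of them absorbing. Ours has three communicating states and no randomness, and the proof consists of two comparisons of reward sequences.

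## 2. Subsidised projects

A project has a measurable state space $\mathscr X$, transition operators $P_1,P_2$ and measurable rewards $g_1,g_2$, with $|g_k|\le M$. The subscripts 1 and 2 refer to work and rest. Policies may use the past history and may randomise. If rest attracts a subsidy $\nu$ and the discount factor is $\beta\in(0,1]$, then the optimality equation is

$$\gamma+f=\max\,[\,g_1+\beta P_1f,\ \ \nu+g_2+\beta P_2f\,].\tag{1}$$

If $\beta<1$ we take $\gamma=0$, and $f$ is the discounted value function, the unique bounded solution.

If $\beta=1$ we assume throughout that, for each $\nu$, equation (1) has a solution with $\gamma=\gamma(\nu)$ constant and $f=f(\cdot,\nu)$ bounded and measurable, and we fix any such solution. This is the usual precise form of Whittle's supposition that (1) determines a state-independent average reward. For finite $\mathscr X$ it follows from that state-independence (Puterman (1994), Chapter 9).

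The *resting set* $D(\nu)$ consists of the states at which the second term in (1) attains the maximum. The *$\nu$-subsidy policy* rests on $D(\nu)$ and works elsewhere. When $\beta=1$, taking expectations in (1) at $T$ successive times and adding gives

$$E[\text{reward plus subsidy over }T\text{ steps}]\le T\gamma+Ef(x(0))-Ef(x(T))\tag{2}$$

for every policy, with equality for the $\nu$-subsidy policy. This policy is therefore optimal from every initial state, as it is when $\beta<1$. In both cases

$$\rho(x,\nu)=\gamma+(1-\beta)f(x)$$

is the best *reward rate* from state $x$, subsidy included. By a rate we mean the long-run average if $\beta=1$, and $1-\beta$ times the discounted total otherwise.

## 3. Populations with a prescribed mean activity

Take $\beta=1$, and consider $n$ such projects, labelled by $i$, with any given initial distribution. Let $m(t)$ be the number at work at time $t$. For a given $m\in[0,n]$ the relaxed constraint is

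$$\frac1T\sum_{t<T}Em(t)\to m\qquad(T\to\infty).\tag{3}$$

Set

$$H(\nu)=\sum_i\gamma_i(\nu)-\nu(n-m),\qquad R=R(m)=\inf_\nu H(\nu).$$

**Proposition 1.** *Under the assumptions of Section 2, every policy satisfying* (3) *has upper limiting average reward at most $R(m)$, and some policy satisfying* (3) *has average reward exactly $R(m)$.*

*Proof.* For a block of $T$ steps, let $a$ be the expected reward per step, without subsidy, and let $b$ be the expected excess activity $m(t)-m$ per step. Put $C(\nu)=2\sum_i\sup|f_i(\cdot,\nu)|$. Adding (2) over the projects we find that, whatever the distribution at the start of the block,

$$a-\nu b\le H(\nu)+C(\nu)/T\quad\text{for every policy,}\tag{4}$$

$$a-\nu b\ge H(\nu)-C(\nu)/T\quad\text{for the $\nu$-subsidy policy.}\tag{5}$$

The first assertion follows on letting $T\to\infty$ in (4). It shows also that $R$ is finite, because one can satisfy (3) by always operating each project with probability $m/n$.

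Now fix a block, its initial distribution, and a positive integer $N$. Let $C_N$ be the largest value of $C$ at the multiples of $1/N$ in $[-N,N]$. Given $\nu\in[-N,N]$, round it at random and without bias to an adjacent multiple of $1/N$, and follow the subsidy policy for the rounded value throughout the block. The resulting $b$ is a continuous, piecewise linear function of $\nu$. Since $|m(t)-m|\le n$, relation (5) gives

$$a-\nu b\ge R-n/N-C_N/T.$$

If $b$ vanishes for some $\nu$, choose that $\nu$. If not, then $b$ has constant sign, and we choose $\nu=\pm N$ with the same sign. In either case

$$a-N|b|\ge R-n/N-C_N/T.\tag{6}$$

Apply this rule in successive blocks of lengths $T=1,2,3,\dots$, each starting from the distribution left by its predecessor, and let $N\to\infty$ so slowly that $C_N/T\to0$. As $a$ is bounded, (6) forces $b\to0$ and $\liminf a\ge R$. Each block is a vanishing fraction of the time elapsed, so the same two statements hold for averages from time zero. Thus (3) holds and, by the first assertion, the average reward converges to $R$. ∎

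For integer $m$, a policy which always operates exactly $m$ projects satisfies (3). The best such policy therefore earns at most $R(m)$, and the index policy is one such policy. These are Whittle's inequalities $R_{\rm ind}(m)\le R_{\rm opt}(m)\le R(m)$.

## 4. Projects which are static at rest

We return to a single project, and allow any $\beta\in(0,1]$.

*Definition.* Following Whittle, call a project *indexable* if $D(\nu)$ is non-decreasing in $\nu$, with limits $\varnothing$ as $\nu\to-\infty$ and $\mathscr X$ as $\nu\to+\infty$. The *index* of $x$ is then $\inf\{\nu:x\in D(\nu)\}$.

**Proposition 2.** *Make the assumptions of Section 2, and suppose that $P_2=I$. Then $D(\nu)$ is non-decreasing in $\nu$, and is empty for sufficiently negative $\nu$. For sufficiently large $\nu$ it equals $\mathscr X$ if $\beta<1$, and $\{x:g_2(x)=\sup g_2\}$ if $\beta=1$. The project is thus indexable if and only if $\beta<1$ or $g_2$ is constant.*

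*Proof.* Since $P_2=I$, comparison of the left side of (1) with the second term on the right gives

$$\rho(x,\nu)-\nu\ge g_2(x),\qquad\text{with equality exactly when }x\in D(\nu).\tag{7}$$

But $\rho-\nu$ is the best rate when work is taxed at $\nu$ and rest is unsubsidised, so it cannot increase with $\nu$. Equality in (7), once reached, therefore persists. This proves monotonicity.

It remains to look at the extremes. Constant work shows that $\rho\ge-M$, so (7) is strict if $\nu<-2M$. If $\nu\ge2M$ then no step of the taxed problem pays more than $\sup g_2$. For $\beta=1$ this and (7) make the constant $\rho-\nu$ equal to $\sup g_2$, as required. For $\beta<1$ it shows that $\rho-\nu\le(1-\beta)(M-\nu)+\beta M$ at any state outside $D(\nu)$, which contradicts (7) once $(1-\beta)\nu>2M$. ∎

If $g_2=0$, then (7) says that $x$ is rested just when permanent retirement on the income $\nu$ is optimal. This is the calibration which defines the Gittins index, so the two indices agree.

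One may prefer to define the undiscounted resting set as the upper or lower limit of the discounted sets as $\beta\uparrow1$. Monotonicity passes to either limit, with no need to solve (1) at $\beta=1$. When $g_2=0$ so do the extremes, since for every $\beta<1$ we have $D(\nu)=\varnothing$ for $\nu<-M$ and $D(\nu)=\mathscr X$ for $\nu\ge M$.

Whittle asserts indexability without our exception, but the exception does occur. Let work interchange two static states, and take $g_1=0$, $g_2=(0,1)$ and $\beta=1$. Then (1) is solved by $\gamma=\max(0,\nu+1)$ and $f=(0,\gamma)$, and the first state is never rested. His assertion holds in every case if one admits $+\infty$ as an index value.

## 5. The shuttle project

Consider the following project, which earns nothing but the subsidy when at rest.

| State | Reward for work | Next state after work | Next state after rest |
|:-:|:-:|:-:|:-:|
| 1 | 0 | 2 | 2 |
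| 2 | 3 | 1 | 3 |
| 3 | 2 | 3 | 1 |

Rest carries the project round all three states, so these communicate. A solution of (1) for $\beta=1$ is recorded in the Appendix, although we shall not need its form.

**Proposition 3.** *The shuttle project is not indexable, either in the undiscounted case or for any discount factor $\beta\ge5/6$. State 2 lies in $D(0)$ but not in $D(2)$.*

*Proof.* Start in state 2, and recall that a subsidy policy is both stationary and optimal.

Let $\nu=0$. A policy which always works in state 2 shuttles between states 2 and 1, and collects $3,0,3,0,\dots$. One does better by resting once and then working, which yields $0,2,2,2,\dots$. Hence $2\in D(0)$.

Let $\nu=2$. A policy which always rests in state 2 never collects more than 2 in a step. One does better by working in state 2 and resting in state 1, which yields $3,2,3,2,\dots$. Hence $2\notin D(2)$.

The second comparison holds for every $\beta$. The first requires $3/(1+\beta)<2\beta$, which is true for $5/6\le\beta\le1$. ∎

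Propositions 2 and 3 together give the dichotomy. The reason for the reversal is that the subsidy fills the idle half of the shuttle, and to stay on the shuttle one must work in state 2.

The example does not depend on periodicity or on the presence of several recurrent classes. To see this we use a standard reduction (see Ross (1983)). Replace each $P_k$ by $\frac56P_k+\frac16U$, where $U$ sends every state to the uniform distribution. As $Uf$ is constant, the undiscounted equation (1) for the new project is, apart from additive constants, the equation for the old project with $\beta=5/6$. The resting sets are the same. We thus have an undiscounted non-indexable project whose transition probabilities are all positive.

## 6. The least number of states

Say that $x$ shows a *strict reversal* if rest is strictly better in (1) at some $\nu$, and work is strictly better at some $\nu'>\nu$. State 2 of the shuttle project does so, since the proof of Proposition 3 applies however ties are broken. Indexability results for two-state projects are well known (see Akbarzadeh and Mahajan (2022) for references). The following argument shows directly that no smaller example of this kind exists.

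**Proposition 4.** *A project which satisfies the assumptions of Section 2 and shows a strict reversal has at least three states.*

*Proof.* Let $h=f(\cdot,\nu')-f(\cdot,\nu)$ and $\delta=\rho(x,\nu')-\rho(x,\nu)$. The rise in subsidy adds between $0$ and $\nu'-\nu$ to the rate of any policy, so $0\le\delta\le\nu'-\nu$. Write (1) as

$$\rho=\max\,[\,g_1+\beta(P_1-I)f,\ \ \nu+g_2+\beta(P_2-I)f\,].$$

At $x$ the first term rises by more than $\delta$ and the second by less. Hence $P_2h(x)<h(x)<P_1h(x)$, and $h$ takes at least three values. ∎

## Appendix: The optimality equation for the shuttle project

For $\beta=1$, substitution shows that (1) is solved by

$$\gamma=\max\Big(2,\ \frac{3+\nu}2,\ \nu\Big),\qquad
f=\begin{cases}(\max(\nu,0)-2,\ \ 0,\ \ 2-\nu)&(\nu\le1),\\[2pt](0,\ \ \gamma-\nu,\ \ \nu-\gamma)&(\nu>1).\end{cases}$$

The standing assumption is thus satisfied.

The solution also shows why Proposition 1 must allow non-stationary policies. Take this project alone, with $m=3/4$, so that $R=H(1)$. At $\nu=1$, work in state 1 and rest in state 3 are strictly inferior in (1). By the derivation of (2), a policy which satisfies (3) and attains $R$ must use both with zero frequency. A stationary policy which does so from a fixed initial state, whether randomised or not, either settles in state 3 with probability one or settles on the shuttle with probability one. Its mean activity is then $1$ or $1/2$, and it violates (3).
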